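# The Edges of the Goldilocks Zone in Double Machine Learning for Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciganovic, D'Amario and Tancioni (2026) tune their Reverse Cross-Fitting estimator toward a "Goldilocks zone", in which nuisance models are neither too simple nor too complex. We determine where this zone lies and when it is empty. For stationary Gaussian data and least squares on the first $k$ controls, with approximation error $k^{-\alpha}$, we find the exact order of the worst-case bias as a function of both tuning parameters. With independent data, some tuning yields oracle root-$T$ inference if and only if $\alpha>1/4$. Serial dependence adds an upper edge that buffer blocks do not remove. It lies at $T^{3/4}$ controls for impact effects and at $T^{1/2}$ for local projections, and raises the thresholds to $1/3$ and $1/2$. The stability rule can miss a zone that exists. In local projections, no Lasso, ridge or elastic-net penalty improves on the worst-case order of predictive tuning, even if an oracle chooses it. Extrapolating over the length of the training window restores valid inference for every $\alpha>1/4$.

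## 1. Introduction

Double Machine Learning (DML; Chernozhukov et al., 2018) estimates a causal coefficient by regressing one out-of-sample residual on another. Ciganovic, D'Amario and Tancioni (2026), henceforth CDT, bring it to macroeconomic data with two devices. Reverse Cross-Fitting (RCF) trains the nuisance functions on one side of each evaluation block. A stability rule then tunes them toward a Goldilocks zone, rich enough to remove confounding but not so rich as to fit noise. In CDT's simulations, the best predictor does not give the least biased causal estimate.

This paper asks where that zone lies and whether it is always there. CDT's theorem assumes nuisance errors of order $o_p(T^{-1/4})$, in which case predictive tuning is already enough. The question matters when that rate is out of reach.

We use the linear version of Robinson's (1988) model, in reduced form:

$$
d_t=X_t^\top\pi+\xi_t,\qquad y_t=X_t^\top\beta+\chi_t,\qquad \chi_t=\theta_0\xi_t+\epsilon_t. \tag{1.1}
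$$

Here $d_t$ is the policy variable, $y_t$ the outcome and $X_t\in\mathbb R^p$ an ordered list of controls. The variables $X_t,\xi_t,\epsilon_t$ are mutually uncorrelated. In a local projection (LP), $y_t$ stands for the outcome $h$ periods ahead. Keeping only $k$ controls leaves an approximation error of at most $k^{-\alpha}$.

The answer has three parts. First, we map the zone for least-squares learners. When both equations use $k=o(T)$ controls, it is as follows.

| Setting | Goldilocks zone | Nonempty if and only if |
|---|---|---|
| Independent data | $T^{1/(4\alpha)}\ll k\ll T$ | $\alpha>1/4$ |
| Time series, impact effect | $T^{1/(4\alpha)}\ll k\ll T^{3/4}$ | $\alpha>1/3$ |
| Local projection | $T^{1/(4\alpha)}\ll k\ll T^{1/2}$ | $\alpha>1/2$ |

Tuning the equations separately does not change these thresholds. Predictive tuning takes $k\asymp T^{1/(1+2\alpha)}$ and succeeds only for $\alpha>1/2$. Better tuning therefore extends the reach of RCF for impact effects, but not for LPs.

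Second, we treat data-driven tuning. CDT's rule stays too close to predictive tuning to reach the zone when $1/3<\alpha<1/2$. For LPs with $\alpha<1/2$, we give a structural vector autoregression (SVAR) in which all Lasso, ridge and elastic-net penalties fail at once.

Third, we show that the upper edges can be moved. Combining fits from $r$ training windows gives oracle inference, LPs included, whenever $\alpha>r/(4r-2)$.

The first row of the table is essentially known. It reflects the undersmoothing theory for independent data of Donald and Newey (1994), Newey and Robins (2018) and McGrath and Mukherjee (2022). McGrath et al. (2025) study ridge tuning with independent data and $p\propto T$. Time-series guarantees such as those of CDT and Ballinari and Wehrli (2026) need the product of the nuisance errors to be $o(T^{-1/2})$, which here means $\alpha>1/2$.

The mechanisms behind the other rows have precedents without sample splitting. Herbst and Johannsen (2024) derive the LP bias with a fixed number of controls. Mikusheva and Sølvsten (2024), the closest work, show that feedback biases least-squares coefficients by order $k/T$ and the residual variance by order $(k/T)^2$. They also give a correction for i.i.d. errors. Our contribution is the matching upper and lower bounds for the cross-fitted score, with two tuning parameters and omitted controls, and their consequences for tuning rules.

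Section 2 locates the zone, Section 3 studies tuning rules, and Section 4 turns to LPs. Section 5 concludes, and Appendix A contains the proofs.

## 2. The Goldilocks zone of Reverse Cross-Fitting

### 2.1. The estimator

Fix an even $K$ dividing $T$, and split the sample into adjacent blocks $B_1,\dots,B_K$ of equal length. The auxiliary sample $A_f$ consists of all dates on the longer side of $B_f$, so that $n_f=|A_f|\ge T/2$.

On $A_f$, regress $d_t$ on the first $k_m$ controls and $y_t$ on the first $k_g$. Let $\hat\xi_t,\hat\chi_t$ be the resulting residuals on $B_f$. The RCF estimator is

$$
\hat\theta=\frac1K\sum_{f=1}^K\frac{\Omega_{dy,f}}{\Omega_{dd,f}},\qquad
\Omega_{dy,f}=\frac1{|B_f|}\sum_{t\in B_f}\hat\xi_t\hat\chi_t,\qquad
\Omega_{dd,f}=\frac1{|B_f|}\sum_{t\in B_f}\hat\xi_t^2 .
$$

We keep each row $(y_t,d_t,X_t)$ intact. Our learners ignore the order of rows, so reading $A_f$ backwards changes nothing.

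Throughout, $1\le k_m,k_g\le k_T\le p$ for some $k_T=o(T)$, and $p$ may exceed $T$. Write $\underline k=\min(k_m,k_g)$ and $\bar k=\max(k_m,k_g)$.

**Definition 2.1.** A sequence $(k_m,k_g)$ with $\underline k\to\infty$ and $\bar k=o(T)$ lies in the *Goldilocks zone* of a class of laws if, uniformly over the class,

$$
\sqrt T(\hat\theta-\theta_0)=T^{-1/2}\sum_{t=1}^T\xi_t\epsilon_t+o_p(1). \tag{2.1}
$$

This is the oracle representation on which CDT's inference rests.

### 2.2. Assumptions

The fits are unchanged by Gram–Schmidt orthonormalization of the controls. After also rescaling $d_t$ and $y_t$, we may give $Z_t=(X_t,\xi_t,\epsilon_t)$ identity covariance. Its law may depend on $T$. Fix $C_0\ge2$, $\rho\in[1/2,1)$ and $\alpha>0$.

**Assumption 2.1 (Short memory).** $Z_t$ is a centered stationary Gaussian process with $\|\mathrm{Cov}(Z_t,Z_{t-l})\|\le C_0\rho^{|l|}$ in operator norm.

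The assumption allows lagged outcomes among the controls and feedback at all lags. Neither reversibility nor conditional stability is imposed.

**Assumption 2.2 (Approximation).** $|\theta_0|\le1$, and for all $k\ge1$ both $\sum_{j>k}\pi_j^2$ and $\sum_{j>k}\beta_j^2$ are at most $k^{-2\alpha}$.

Let $\mathcal P_{\rm lp}$ be the class of all such laws. It accommodates LPs, where $\epsilon_t$ contains later policy shocks. We use three subclasses:

- In $\mathcal P_{\rm inn}$, the pair $(\xi_t,\epsilon_t)$ is independent of $(Z_s)_{s<t}$, as for the impact effect in a correctly specified SVAR.
- In $\mathcal P_{\rm iid}$, the rows are independent.
- In $\mathcal P_{\rm null}$, the only restriction is $\theta_0=0$.

### 2.3. Asymptotic properties

The analysis rests on one expansion. Let $A$ and $B$ be disjoint sets of dates. Each is a union of at most two intervals and contains at least a fixed fraction of the sample. Put $n=|A|$.

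Take two responses, each either $d$ or $y$. Regress response $i$ on the first $k_i$ controls over $A$, where $k_1\le k_2\le k_T$. For response $i$, let $u_{it}$ be the disturbance ($\xi_t$ or $\chi_t$), $e_{it}$ the population residual on those controls, $\delta_i$ the coefficient error and $\hat e_{it}$ the fitted residual. Vectors are padded with zeros as needed. Set $\Omega=|B|^{-1}\sum_{t\in B}\hat e_{1t}\hat e_{2t}$ and

$$
c_i=\frac{k_i}n,\qquad \eta=\Big(\frac{k_T}T\Big)^{1/4},\qquad \sigma_l=E[e_{1t}e_{2,t-l}],
$$

$$
\gamma^i_l=\big(E[X_{tj}e_{i,t-l}]\big)_{j\le k_2},\qquad
\mu^i_l=\frac1n\sum_{j\le k_i}E[X_{tj}X_{t-l,j}],\qquad
b_{ij}=\sum_l\mu^i_l\gamma^j_l .
$$

Thus $\mu$ measures persistence and $\gamma$ measures feedback. Let $\Pi$ project onto the first $k_1$ coordinates, and note that $\gamma^2_0=0$ and $\Pi\gamma^1_0=0$.

Below, $C$ and $\kappa$ denote positive constants that do not depend on $T$, the law or the tuning parameters. We write $E^\circ[\cdot]=E[\varphi\,\cdot]$, where $\varphi\in[0,1]$ is a cutoff defined in the appendix. It satisfies $P(\varphi\ne1)\le Ce^{-\kappa\sqrt T}$ and does not depend on $k_1$, $k_2$ or the choice of responses.

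**Lemma 2.1 (Out-of-sample cross moments).** *Under Assumptions 2.1 and 2.2:*

*(i) For each $q\ge2$, the variable $F=\Omega-|B|^{-1}\sum_{t\in B}u_{1t}u_{2t}$ satisfies*

$$
\|\varphi F-E^\circ F\|_{L^q}\le C_q(\eta+k_1^{-\alpha})T^{-1/2}.
$$

*(ii) With $\Phi=b_{11}^\top\Pi(b_{22}+b_{12})+b_{11}^\top b_{22}$,*

$$
E^\circ\Omega=\sigma_0(1+\omega_{k_1})+\sum_{l\ne0}\sigma_l\bar\mu_l-\gamma_0^{1\top}E^\circ\delta_2+\Phi+O(\eta c_1c_2+T^{-1}). \tag{2.2}
$$

*Here $\bar\mu_l=\mu_l^1+O(c_1(\eta+|l|/n))$ and $\|E^\circ\delta_2+b_{22}\|=O(\eta c_2+T^{-1})$. The numbers $\omega_k$ do not depend on the responses, $\omega_0=0$, and $\omega_k-\omega_{k'}=(1+O(\eta))(k-k')/n$.*

*(iii) With independent rows, $E^\circ\Omega=\sigma_0(1+\omega_{k_1})+O(T^{-1})$.*

**Theorem 2.1 (Exact order of the bias).** *Let $\underline k\to\infty$. There are nonrandom numbers $\mathcal B_T(P)$ such that, uniformly over $P\in\mathcal P_{\rm lp}$,*

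$$
\hat\theta-\theta_0=\frac1T\sum_{t=1}^T\xi_t\epsilon_t+\mathcal B_T(P)+o_p(T^{-1/2}).
$$

*For each of the four classes and all large $T$,*

$$
\kappa r_\bullet-C/T\le\sup_{P\in\mathcal P_\bullet}|\mathcal B_T(P)|\le Cr_\bullet+C/T,
$$

*where*

$$
\begin{aligned}
r_{\rm iid}&=k_m^{-2\alpha}+(k_m-k_g)_+/T,\\
r_{\rm inn}&=r_{\rm iid}+(\underline k^{-\alpha}+\underline k/T)\,\bar k/T,\\
r_{\rm lp}&=r_{\rm inn}+\underline k/T,\\
r_{\rm null}&=\bar k^{-2\alpha}+\underline k/T+\underline k^{-\alpha}\bar k/T .
\end{aligned}
$$

**Corollary 2.1 (Existence of the zone).** *A sequence lies in the zone of $\mathcal P_\bullet$ exactly when $r_\bullet=o(T^{-1/2})$. The zone is nonempty if and only if $\alpha$ exceeds*

$$
\tfrac14\ \text{ for }\mathcal P_{\rm iid},\qquad
\tfrac13\ \text{ for }\mathcal P_{\rm inn},\qquad
\tfrac{\sqrt3-1}2\ \text{ for }\mathcal P_{\rm null},\qquad
\tfrac12\ \text{ for }\mathcal P_{\rm lp}.
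$$

*For $\mathcal P_{\rm inn}$, the choice $k_m=k_g=\lfloor T^{3/4}/\log T\rfloor$ works for every $\alpha>1/3$.*

The third threshold concerns the null distribution in an LP test of no effect. Reaching it requires one small nuisance model and one large one.

**Remark 2.1 (Source of the upper edges).** Suppose $k_m=k_g=k$ and no relevant control is omitted. Write $b_\xi=\sum_l\mu_lE[(X_{tj})_{j\le k}\,\xi_{t-l}]$, and define $b_\epsilon$ likewise. By (2.2), a fold's score has mean

$$
\sum_{l\ne0}\bar\mu_lE[\xi_t\epsilon_{t-l}]+3\,b_\xi^\top b_\epsilon+o\big((k/T)^2\big)+O(T^{-1}).
$$

Persistent controls make least squares mix neighboring dates. In an LP, tomorrow's policy shock is part of today's outcome error, so both regressions fit the same noise. This gives the first term, of order $k/T$. With innovations that term vanishes, but shocks still feed into later controls. This leaves the second term, of order $(k/T)^2$.

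**Remark 2.2 (Buffers and reversibility).** Both terms arise inside the training sample. Since Lemma 2.1 allows $A$ to consist of two intervals, Theorem 2.1 also holds for odd $K$ and for the neighbors-left-out scheme of Semenova et al. (2023). The designs that yield the thresholds $1/3$ and $1/2$ are built from time-reversible series, so reversibility does not improve them.

## 3. Stability-based tuning of nuisance parameters

CDT compute validation root mean squared errors (RMSEs) $\mathcal R_1,\dots,\mathcal R_M$ along a grid. Each window $j$ of $S\ge2$ consecutive points has a mean $\bar{\mathcal R}_j$ and a variance $V_j$. Both are rescaled to $[0,1]$ across windows by min–max normalization (we set $0/0=0$). The rule takes the window with the smallest sum, and then the point of that window with the smallest RMSE. Call this RMSE $\mathcal R^*$.

**Lemma 3.1 (Oracle inequality).** *For any learner and any error profile,*

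$$
\mathcal R^*\le\min_j\big\{\bar{\mathcal R}_j+M\sqrt{2SV_j}\big\}.
$$

For bounded $M$, this supports CDT's claim that the rule preserves nuisance rates, provided a whole window attains them. It also prevents the rule from giving up much predictive accuracy, which entering the zone may require.

**Theorem 3.1 (Limits of data-driven tuning).** *In each of the following cases there is a sequence of laws in $\mathcal P_{\rm inn}$ under which the stated bound holds with probability tending to one.*

*(i) Let $\alpha<1/3$. Then $\hat\theta-\theta_0\ge\kappa T^{-2\alpha/(1+\alpha)}$ simultaneously for all fold-specific choices of $k_m,k_g\le k_T$.*

*(ii) Let $\alpha<1/2$ and $2\alpha/(1+2\alpha)<\nu<1/2$. Choose $k_m$ by CDT's rule with fixed $S$, or by minimum RMSE, and choose $k_g\le k_T$ arbitrarily. Suppose the grid has $M=T^{o(1)}$ points, at least $S$ of them below $\sqrt T$. Suppose the validation block and the preliminary training sample have lengths proportional to $T$. Then $\hat\theta-\theta_0\ge\kappa T^{-\nu}$.*

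Both bounds are larger in order than $T^{-1/2}$. So for $1/3<\alpha<1/2$ the zone exists and the stability rule misses it. This is compatible with the constant-factor gains in CDT's simulations.

## 4. Local projections

### 4.1. Penalized learners

Since $(k_m-k_g)_++\underline k=k_m$, we have $r_{\rm lp}\ge k_m^{-2\alpha}+k_m/T$. The right side is the order of the worst-case prediction risk in the policy equation. Hence the smallest worst-case bias has order $T^{-2\alpha/(1+2\alpha)}$, and the predictive choice $k_m=k_g\asymp T^{1/(1+2\alpha)}$ attains it.

Penalization does no better. Consider learners that minimize

$$
\frac1{2n_f}\sum_{t\in A_f}(d_t-X_t^\top b)^2+\sum_{j\le k}\mathrm{pen}(b_j)
\quad\text{subject to } b_j=0\text{ for }j>k, \tag{4.1}
$$

and likewise for $y_t$. Here $0\le k\le p$, and $\mathrm{pen}:\mathbb R\to\mathbb R$ is any even convex function. The family includes the Lasso, ridge and the elastic net.

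**Theorem 4.1 (No penalty is just right).** *Let $\alpha<1/2$. There is a sequence of laws in $\mathcal P_{\rm lp}$, each a horizon-one LP in a recursive SVAR, under which*

$$
P\Big(\inf\,(\hat\theta-\theta_0)\ge\kappa T^{-2\alpha/(1+2\alpha)}\Big)\to1 .
$$

*The infimum runs over all choices of $(k,\mathrm{pen})$, made separately for each equation and fold.*

### 4.2. Widening the zone

The upper edges come from overfitting, which varies with the length of the training sample. The lower edge comes from omitted controls, which do not. We can therefore remove the former by extrapolation. The device is the generalized jackknife of Schucany, Gray and Owen (1971), applied to autoregressions by Chambers (2013) and to high-dimensional covariance functionals by Koltchinskii (2022).

Fix $r\ge1$ and take $k_m=k_g=k$. In fold $f$, refit both regressions on intervals of $A_f$ of lengths $n_{(i)}=\lfloor n_f/i\rfloor$, $i=1,\dots,r$. Evaluate every fit on $B_f$, and set

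$$
\tilde\theta=\frac1K\sum_{f=1}^K\frac{\sum_iw_i\Omega^{(i)}_{dy,f}}{\sum_iw_i\Omega^{(i)}_{dd,f}},
\qquad w_i=\prod_{i'\ne i}\frac{n_{(i)}}{n_{(i)}-n_{(i')}} .
$$

For $r=2$, each moment is twice its full-window value minus its half-window value, up to rounding.

**Theorem 4.2 (Extrapolated RCF).** *If $k\to\infty$ and $k=o(T)$, then uniformly over $\mathcal P_{\rm lp}$,*

$$
\tilde\theta-\theta_0=\frac1T\sum_{t=1}^T\xi_t\epsilon_t+O\big(k^{-2\alpha}+(k/T)^r\big)+o_p(T^{-1/2}).
$$

*With $k=\lfloor T^{1-1/(2r)}/\log T\rfloor$, the estimator $\tilde\theta$ satisfies (2.1) for every $\alpha>r/(4r-2)$.*

The threshold is $1/2$ for one window and $1/3$ for two, and it tends to $1/4$ as $r$ grows. There is no first-order cost in variance.

## 5. Conclusions

In time series the Goldilocks zone has an upper edge that is absent with independent data. For impact effects, undersmoothing extends RCF beyond the usual rate condition, although a stability rule need not undersmooth enough. For LPs, penalty tuning cannot improve the worst-case order of the bias, while extrapolation over training windows can.

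The results are asymptotic and assume Gaussian data. The two-sided bounds concern nested least squares with $o(T)$ controls. For penalized learners we prove only the LP lower bound, and whether $1/3$ is also their threshold for impact effects remains open.

## Appendix A: Proofs of Results

Let $g$ be a standard Gaussian vector. Let the function $F$ and the vector field $v$ be locally Lipschitz with polynomially bounded derivatives. We use three standard facts.

- **(G1)** $E[g^\top v]=E[\operatorname{div}v]$ (Stein's identity).
- **(G2)** $E(g^\top v-\operatorname{div}v)^2\le E\|v\|^2+E\|\nabla v\|_F^2$ (see Bellec and Zhang, 2021).
- **(G3)** $\|F-EF\|_{L^q}\le C_q\big\|\,\|\nabla F\|\,\big\|_{L^q}$ (Pisier, 1986).

By Assumption 2.1, the stacked data have covariance of norm at most $C$. If gradients are taken with respect to the data divided by $\sqrt n$, with $n\asymp T$, then (G3) gains a factor $CT^{-1/2}$.

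Consider a $k$-dimensional bounded linear image of $Z_t$, with second moment $\Gamma_0$ and sample second moment $\hat\Gamma$ over $n$ dates. Bernstein's inequality for weighted chi-squares and a $1/4$-net give

$$
P(\|\hat\Gamma-\Gamma_0\|>x)\le2\cdot9^k\exp\{-\kappa n\min(x,x^2)\}. \tag{A.1}
$$

Hence $\|\hat\Gamma-\Gamma_0\|=O(\sqrt{k/n})$ in every $L^q$ when $n\ge\kappa k$.

### Proof of Lemma 2.1

**Step 1 (Localization).** Let $U_t$ collect the first $k_T$ controls, $\xi_t$, $\epsilon_t$, and the two sums $\sum_{j>k_T}\pi_jX_{tj}$ and $\sum_{j>k_T}\beta_jX_{tj}$. The sums are standardized, or dropped if zero. Let $\Gamma_l=\mathrm{Cov}(U_t,U_{t-l})$, let $\hat\Gamma_A,\hat\Gamma_B$ be the sample second moments, and define

$$
\varphi=\min\{1,(2-\|\hat\Gamma_A-\Gamma_0\|/\eta)_+\}.
$$

Since $T\eta^2=\sqrt{k_TT}\gg k_T$, (A.1) gives $P(\|\hat\Gamma_A-\Gamma_0\|\ge\eta)\le Ce^{-\kappa\sqrt T}$. On $\{\varphi>0\}$, all quantities below have moments polynomial in $T$. Terms containing $1-\varphi$ or $\nabla\varphi$ are therefore smaller than any power of $T$, and we omit them.

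Let $\mathbf X$ (of size $n\times k_2$) and $\mathbf e_i$ be the training data divided by $\sqrt n$. Let $Q_i$ be the inverse Gram matrix of the first $k_i$ columns, padded with zeros. Put

$$
R_i=Q_i\mathbf X^\top,\qquad W_i=I-\mathbf XR_i,\qquad H=R_1^\top R_2,
$$

so that $\delta_i=R_i\mathbf e_i$. On $\{\varphi>0\}$, all these matrices and vectors have bounded norm. Moreover, $\|Q_1-\Pi\|$, $\|Q_2-I\|$ and $\|\delta_i\|$ are $O(\eta)$. Differentiation in a direction $\dot{\mathbf X}$ gives

$$
\dot Q_i=-R_i\dot{\mathbf X}Q_i-Q_i\dot{\mathbf X}^\top R_i^\top,\qquad
\dot R_i=-R_i\dot{\mathbf X}R_i+Q_i\dot{\mathbf X}^\top W_i. \tag{A.2}
$$

In particular, $\delta_i$ has a bounded Jacobian in the scaled data.

**Step 2 (Fluctuations).** Write $\hat e_{it}=a_i^\top U_t$ and $u_{it}=a_i^{0\top}U_t$. Here $a_i$ is a fixed vector minus $\delta_i$, and $\|a_i-a_i^0\|\le C(\eta+k_1^{-\alpha})$. Then

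$$
F=a_1^\top\hat\Gamma_Ba_2-a_1^{0\top}\hat\Gamma_Ba_2^0 .
$$

The gradient of $F$ in the scaled data on $B$ has norm at most $C(\eta+k_1^{-\alpha})\|\hat\Gamma_B\|^{1/2}$. The first $k_T$ coordinates of $\Gamma_0a_i^0$ vanish. So the gradient in $(\delta_1,\delta_2)$, and hence in the scaled data on $A$, has norm at most $C(\|\hat\Gamma_B-\Gamma_0\|+\eta+k_1^{-\alpha})$. Part (i) follows from (G3) and (A.1).

**Step 3 (Dependence between blocks).** For $s\in A$, the Jacobian of $a_i$ with respect to the unscaled row $U_s$ is

$$
G_{is}=-n^{-1}(\hat e_{is}Q_i+Q_iU_sa_i^\top).
$$

Write $U_t=L_tg$. Then $\varphi\hat e_{it}=g^\top v_{it}$ with $v_{it}=\varphi L_t^\top a_i$. The divergence of $v_{it}$ is $\varphi\Delta_{it}$, where

$$
\Delta_{it}=\sum_{s\in A}\operatorname{tr}(G_{is}\Gamma_{s-t}),\qquad
|\Delta_{it}|\le C\sum_{s\in A}\rho^{|t-s|}\big(c_i|\hat e_{is}|+\|U_s\|/n\big).
$$

The field $v_{it}$ is bounded. Its Jacobian has rank at most $k_i$ and norm at most $Cn^{-1/2}$. Thus (G2) gives

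$$
\max_t\|\varphi\hat e_{it}\|_{L^2}\le C+Cc_i\max_t\|\varphi\hat e_{it}\|_{L^2}.
$$

Since $c_i\to0$, the maximum is bounded.

Now apply (G1) to $v_{1t}\hat e_{2t}$:

$$
E^\circ[\hat e_{1t}\hat e_{2t}]=E^\circ\Big[a_1^\top\Gamma_0a_2+\Delta_{1t}\hat e_{2t}+\sum_{s\in A}a_1^\top\Gamma_{t-s}G_{2s}^\top U_t\Big].
$$

We have $\|G_{2s}\|\le C\|U_s\|/n$ and $E\|U_s\|^2\le Cn$. The last two terms therefore contribute $O(\sum_{s\in A}\rho^{|t-s|})$, which sums to $O(1)$ over $t\in B$. Using $\gamma_0^2=0$, we obtain

$$
E^\circ\Omega=\sigma_0-\gamma_0^{1\top}E^\circ\delta_2+E^\circ[\delta_1^\top\delta_2]+O(T^{-1}). \tag{A.3}
$$

**Step 4 (Traces).** Let $(J_l)_{ts}=1\{t-s=l\}$ for $t,s\in A$, and set $\tau_l(\Lambda)=\operatorname{tr}(\Lambda J_l)/n$.

For $\Lambda\in\{W_i,H,H^\top\}$, (A.2) shows that $\tau_l(\Lambda)$ has gradient $O(n^{-1/2})$ in the scaled data. By (G3), its standard deviation is $O(T^{-1})$. It may therefore be replaced by its mean in the expectation of any bounded product, at a cost $O(T^{-1})$.

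The matrices $Q_1-\Pi$ and $Q_1Q_2-\Pi$ have rank at most $k_1$ and norm $O(\eta)$. The same holds for $Q_2-I$ with $k_2$ in place of $k_1$. Also, $A$ contains $n-O(|l|)$ pairs of dates at lag $l$. Consequently,

$$
\begin{aligned}
E^\circ\tau_l(W_i)&=-\mu^i_l+O(c_i(\eta+|l|/n))\quad(l\ne0),\\
E^\circ\tau_l(H),\ E^\circ\tau_l(H^\top)&=\mu^1_l+O(c_1(\eta+|l|/n)).
\end{aligned} \tag{A.4}
$$

At lag zero, $\tau_0(H)=\operatorname{tr}Q_1/n$ exactly. Define $\omega_{k_1}=E^\circ\operatorname{tr}Q_1/n$ and $\bar\mu_l=E^\circ\tau_{-l}(H)$. By Cauchy interlacing, adding a column raises the trace of the inverse Gram matrix by an amount between the extreme eigenvalues of the new inverse. That amount is $1+O(\eta)$, which proves the claim about $\omega_k$.

**Step 5 (Feedback).** Let $\iota_s$ denote a coordinate vector. By (G1),

$$
E^\circ[\mathbf e_i^\top v(\mathbf X)]=\frac1n\sum_sE^\circ\dot v_s,
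$$

where coordinate $s$ is differentiated in the direction $\dot{\mathbf X}=\sum_lJ_l\iota_s\gamma_l^{i\top}$. Two rules follow.

- A term $\Lambda\dot{\mathbf X}z$ in $\dot v$ contributes $\sum_l\tau_l(\Lambda)\gamma_l^{i\top}z$.
- A term $\Lambda\dot{\mathbf X}^\top z$ contributes $n^{-1}\sum_lz^\top J_l\Lambda\gamma^i_l=O(\|\Lambda\|\|z\|/n)$.

Take a fixed unit vector $w$, and apply these rules to $v=R_2^\top w$ and $v=R_2^\top Q_1w$. Up to $O(T^{-1})$,

$$
\begin{aligned}
E^\circ[w^\top\delta_2]&=\sum_{l\ne0}E^\circ[\tau_l(W_2)\gamma_l^{2\top}Q_2w],\\
E^\circ[w^\top Q_1\delta_2]&=\sum_{l\ne0}E^\circ[\tau_l(W_2)\gamma_l^{2\top}Q_2Q_1w-\tau_l(H^\top)\gamma_l^{2\top}Q_1w].
\end{aligned} \tag{A.5}
$$

Since $\|\gamma_l^i\|\le C\rho^{|l|}$ and $|\mu_l^i|\le c_i$, Step 4 gives

$$
E^\circ\delta_2=-b_{22}+O(\eta c_2+T^{-1}),\qquad
E^\circ[Q_1\delta_2]=-\Pi(b_{22}+b_{12})+O(\eta c_2+T^{-1}), \tag{A.6}
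$$

with errors measured in Euclidean norm.

Finally, $\delta_1^\top\delta_2=\mathbf e_1^\top H\mathbf e_2$. Integrate by parts in $\mathbf e_1$, now also using its covariance with $\mathbf e_2$:

$$
E^\circ[\delta_1^\top\delta_2]=\sum_l\sigma_lE^\circ\tau_{-l}(H)+\sum_lE^\circ\big[\tau_l(W_1)\gamma_l^{1\top}Q_1\delta_2-\tau_l(H)\gamma_l^{1\top}\delta_2\big]+O(T^{-1}). \tag{A.7}
$$

The term with $\tau_0(W_1)$ vanishes because $Q_1\gamma^1_0=0$. By Step 4 and (A.6), the second sum equals $\Phi+O(\eta c_1c_2+T^{-1})$. Substitution in (A.3) proves (ii).

With independent rows, $\gamma^i_l=0$ and $\sigma_l=0$ for $l\ne0$. Then (A.5) gives $\|E^\circ\delta_2\|=O(T^{-1})$, and the second sum in (A.7) is $O(T^{-1})$. This proves (iii). $\square$

### Proof of Theorem 2.1

**Step 1 (Linearization).** In each fold, put $N=\Omega_{dy}-\theta_0\Omega_{dd}$, $\bar N=E^\circ N$ and $\bar D=E^\circ\Omega_{dd}$. Lemma 2.1 gives $\bar N=o(1)$, $\bar D=1+o(1)$, $\Omega_{dd}=\bar D+O_p(T^{-1/2})$ and

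$$
N=\bar N+\frac1{|B_f|}\sum_{t\in B_f}\xi_t\epsilon_t+o_p(T^{-1/2}).
$$

The expansion follows with $\mathcal B_T=K^{-1}\sum_f\bar N_f/\bar D_f$.

**Step 2 (Upper bounds).** We have $\sigma_0=\theta_0+\sum_{j>\bar k}\pi_j\beta_j$ for $\Omega_{dy}$, and $\sigma_0=1+\sum_{j>k_m}\pi_j^2$ for $\Omega_{dd}$. The first term of (2.2) therefore contributes

$$
\theta_0(\omega_{\underline k}-\omega_{k_m})+O(k_m^{-2\alpha})=O(r_{\rm iid})
$$

to $\bar N$. With Lemma 2.1(iii), this settles $\mathcal P_{\rm iid}$.

In general, $\|\gamma_0^1\|\le k_1^{-\alpha}$ and $\|b_{ij}\|\le Cc_i$. The third and fourth terms of (2.2) are thus $O((k_1^{-\alpha}+c_1)c_2+T^{-1})$. The second term is $O(c_1)$. In $\mathcal P_{\rm inn}$ it is $O(k_1^{-\alpha}c_1)$, because there $|\sigma_l|\le C\rho^{|l|}k_1^{-\alpha}$ for $l\ne0$.

These bounds give the stated rates for $\Omega_{dy}$, which is all that is needed for $\mathcal P_{\rm null}$. For $\Omega_{dd}$, use also $k_m=\underline k+(k_m-k_g)_+$ and

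$$
(k_m/T)^2\le\underline k\,\bar k/T^2+(k_m-k_g)_+/T. \tag{A.8}
$$

**Step 3 (Lower bounds).** We use five designs with $p=k_T+1$. Unless stated otherwise, $\theta_0=0$, $\pi=\beta=0$, and the controls are independent unit-variance AR(1) series with coefficient $1/2$. The disturbances and the auxiliary series $\zeta,\zeta'$ are by default standard white noises, independent of each other and of the controls. All designs satisfy Assumptions 2.1 and 2.2. We take $k_1=\underline k$ and $k_2=\bar k$, and suppress errors of order $T^{-1}$.

(a) Take independent rows, $\theta_0=-1$ and $\pi_{k_m+1}=k_m^{-\alpha}$. Then $\bar N\ge k_m^{-2\alpha}+\omega_{k_m}-\omega_{\underline k}\ge\kappa r_{\rm iid}$.

(b) Let $\xi_t=(\zeta_t+\zeta'_t)/\sqrt2$, $\epsilon_t=(\zeta_t-\zeta'_t)/\sqrt2$ and $X_{t1}=\zeta_{t-1}$. Then all $\sigma_l$ vanish and $b_{ij}=(k_i-1)\iota_1/(2\sqrt2\,n)$. Hence

$$
\bar N=(2c_1c_2+c_1^2)/8+O(\eta c_1c_2).
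$$

(c) Let control $k_1+1$ be $u_{2,t-1}$, and give response 1 the coefficient $a=k_1^{-\alpha}$ on it. Then $\sigma_1=a$, and the other $\sigma_l$ vanish. If $k_1<k_2$, we also have $\gamma_0^1=a\iota_{k_1+1}$, $b_{22}=\mu_1^2\iota_{k_1+1}$ and $\Phi\ge0$. The leading terms sum to $a(\mu^1_1+\mu^2_1)$ if $k_1<k_2$, and to $a\mu^1_1$ if $k_1=k_2$. In both cases,

$$
\bar N\ge ac_2/3-C\eta c_1c_2 .
$$

(d) Let $\epsilon_t=(\xi_{t+1}+\zeta_{t+1})/\sqrt2$. This is a horizon-one LP for a policy that acts only on impact. Then $\bar N=c_1/(2\sqrt2)+O(\eta c_1)$.

(e) Take independent rows and $\pi_{\bar k+1}=\beta_{\bar k+1}=\bar k^{-\alpha}$. Then $\bar N\ge\bar k^{-2\alpha}$.

Each bound holds in every fold. Use (a) for $\mathcal P_{\rm iid}$, (a)–(c) for $\mathcal P_{\rm inn}$, (a)–(d) for $\mathcal P_{\rm lp}$ and (b)–(e) for $\mathcal P_{\rm null}$. The remainder in (c) is negligible relative to (b), so taking the largest bias proves the lower bounds. $\square$

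### Proof of Corollary 2.1

The first claim is immediate from Theorem 2.1. For $\mathcal P_{\rm iid}$, $\mathcal P_{\rm inn}$ and $\mathcal P_{\rm lp}$, it requires $k_m\gg T^{1/(4\alpha)}$. It also requires, respectively, $k_m\ll T$, $k_m\ll T^{3/4}$ (by (A.8)) and $k_m\ll T^{1/2}$. When $k_m=k_g=k$ these conditions suffice, because $2k^{-\alpha}k/T\le k^{-2\alpha}+(k/T)^2$.

For $\mathcal P_{\rm null}$ we need $\bar k\gg T^{1/(4\alpha)}$, $\underline k\ll T^{1/2}$ and $\bar k\ll T^{1/2}\underline k^{\alpha}$. These force $1/(4\alpha)<(1+\alpha)/2$, that is, $\alpha>(\sqrt3-1)/2$. Conversely, for such $\alpha\le1/2$, take $\underline k\asymp T^{1/2}/\log T$ and $\bar k\asymp T^{1/(4\alpha)}\log T$. For $\alpha>1/2$, use the zone of $\mathcal P_{\rm lp}$. $\square$

### Proof of Lemma 3.1

Let $V_{\max}=\max_jV_j$. If it is zero, the profile is constant and there is nothing to prove.

Any two adjacent points share a window, so $|\mathcal R_{i+1}-\mathcal R_i|\le\sqrt{2SV_{\max}}$. The window means therefore have range at most $M\sqrt{2SV_{\max}}$. The normalized variance of window $j$ is at most $V_j/V_{\max}\le\sqrt{V_j/V_{\max}}$. Comparing its score with that of the selected window $j^*$ gives

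$$
\mathcal R^*\le\bar{\mathcal R}_{j^*}\le\bar{\mathcal R}_j+M\sqrt{2SV_{\max}}\sqrt{V_j/V_{\max}} .\qquad\square
$$

### Proof of Theorem 3.1

**Step 1 (A design in which biases cannot cancel).** Modify design (b) by setting $\theta_0=-1/2$ and $\pi_{k^*+1}=(k^*)^{-\alpha}$, with $p>\max(k^*,k_T)$. Let $s=(k^*)^{-2\alpha}1\{k_m\le k^*\}$ be the omitted variance.

For $\Omega_{dy}$, we have $\sigma_0=-1/2$, $\sigma_l=0$ for $l\ne0$, and $\Phi=(2c_1c_2+c_1^2)/16+O(T^{-1})$. The vector $\gamma_0^1$ is nonzero only if $k_m\le k^*<k_g$, and it is then supported on coordinate $k^*+1$. Changing the sign of that control preserves $\varphi$ and the law of $(U_t)$, and it flips the corresponding coordinate of $\delta_2$. Hence $\gamma_0^{1\top}E^\circ\delta_2=0$. For large $T$,

$$
E^\circ\Omega_{dy}\ge-(1+\omega_{\underline k})/2-C/T .
$$

For $\Omega_{dd}$, write $c=k_m/n$. Then $\sigma_0=1+s$, $\sigma_l=s2^{-|l|}$ for $l\ne0$, and $\Phi=3c^2/8+O(T^{-1})$. Hence

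$$
E^\circ\Omega_{dd}=1+\omega_{k_m}+(1+o(1))(s+3c^2/8)+O(T^{-1}). \tag{A.9}
$$

Combining the two displays gives $\bar N\ge s/4+(k_m/T)^2/8-C/T$.

There are at most $T^2$ tuning pairs. Lemma 2.1(i), with $q$ large, gives $\max|\Omega-E^\circ\Omega|=O_p(T^{-1/2+\varepsilon})$ for every $\varepsilon>0$. Uniformly over pairs and folds, therefore, $\Omega_{dd}=1+o_p(1)$ when $k^*\to\infty$, and

$$
N\ge s/4+(k_m/T)^2/8-O_p(T^{-1/2+\varepsilon}). \tag{A.10}
$$

**Step 2 (Part (i)).** Take $k^*=\lfloor T^{1/(1+\alpha)}\rfloor$. Whether or not $k_m\le k^*$, one of the first two terms in (A.10) is at least $\kappa T^{-2\alpha/(1+\alpha)}$. This dominates the error because $\alpha<1/3$.

**Step 3 (Part (ii)).** Take $k^*=\lfloor T^{\nu/(2\alpha)}\rfloor$. Apply (A.9) and the uniform fluctuation bound to the preliminary training sample, of size $n'$, and the validation block. Uniformly in $k$,

$$
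\mathcal R(k)^2=1+(1+o(1))k/n'+O_p(T^{-\nu}).
$$

Throughout a window below $\sqrt T$, this gives $\mathcal R=1+O_p(T^{-\nu})$. By Lemma 3.1, the selected RMSE is at most $1+O_p(MT^{-\nu})$. The same is true of the minimum RMSE. Under either rule, $k_m=O_p(MT^{1-\nu})$.

This is $o_p(k^*)$, because $1-\nu<\nu/(2\alpha)$ and $M=T^{o(1)}$. So $s\ge T^{-\nu}$ in every fold with probability tending to one, and (A.10) completes the proof. $\square$

### Proof of Theorem 4.1

**Step 1 (Design).** Take design (d) with

$$
p=\lfloor T^{1/(1+2\alpha)}\rfloor,\qquad \pi_j=\beta_j=T^{-1/2}\ (j\le p),\qquad \theta_0=-1/4 .
$$

Assumption 2.2 holds because $p/T\le p^{-2\alpha}$. Also, $\sqrt T\ll p\ll T$. The design is the LP of $y_t=Y_{t+1}$ in the recursive system whose outcome is

$$
Y_t=X_{t-1}^\top\beta-\xi_{t-1}/4+(\xi_t+\zeta_t)/\sqrt2 .
$$

Fix a fold, with training set $A$ and main block $B$. Define

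$$
(z_{1j},z_{2j})=\frac{\sqrt T}{n}\sum_{t\in A}X_{tj}(\xi_t,\chi_t),\qquad
(z_{3j},z_{4j})=\frac{\sqrt T}{|B|}\sum_{t\in B}X_{tj}(\xi_t,\epsilon_t).
$$

Given the shocks, the vectors $z_j\in\mathbb R^4$ are i.i.d. centered Gaussian. By the law of large numbers, their covariance $\Sigma_T$ converges in probability to a fixed matrix $\Sigma$. Under $\Sigma$, the two pairs are independent, $\mathrm{Var}(z_1)=T/n\ge1$, and

$$
\mathrm{Cov}(z_1,z_2)=(T/n)(2^{-3/2}-1/4)>0 .
$$

**Step 2 (Reduction to coordinates).** Let $\hat\Gamma$ be the training Gram matrix of the controls. For $j\le k_m$, the optimality condition for (4.1) reads

$$
\hat\pi_j=\operatorname{prox}_{\rm pen}\big(\pi_j+z_{1j}/\sqrt T-[(\hat\Gamma-I)(\hat\pi-\pi)]_j\big).
$$

The map $\phi(x)=\sqrt T\operatorname{prox}_{\rm pen}(x/\sqrt T)$ belongs to the class $\mathcal F$ of odd, nondecreasing, 1-Lipschitz functions. Let $\psi\in\mathcal F$ be the corresponding map for the outcome equation, and put

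$$
g_j=\phi(1+z_{1j})1\{j\le k_m\}-1,\qquad h_j=\psi(1+z_{2j})1\{j\le k_g\}-1 .
$$

Then $\|\sqrt T(\hat\pi-\pi)-g\|\le\|\hat\Gamma-I\|\,\|\sqrt T(\hat\pi-\pi)\|$, and likewise for $\hat\beta$ and $h$. Both $\|g\|$ and $\|h\|$ are $O_p(\sqrt p)$ uniformly over learners. By (A.1), the Gram matrices on $A$ and $B$ are $I+o_p(1)$ in norm.

The oracle score average is $O_p(T^{-1/2})=o_p(p/T)$. Uniformly over learners, we therefore have $\Omega_{dd}=1+o_p(1)$ and

$$
\frac TpN=\frac1p\sum_{j\le p}\Big[g_jh_j+\frac{g_j^2}4-z_{3j}\Big(h_j+\frac{g_j}4\Big)-z_{4j}g_j\Big]+o_p(1). \tag{A.11}
$$

**Step 3 (Uniform law of large numbers).** Represent $z_j$ as $\Sigma_T^{1/2}$ times a standard Gaussian vector. By the Lipschitz property, replacing $\Sigma_T$ with $\Sigma$ changes (A.11) by $o_p(1)$ uniformly.

For fixed $\phi,\psi$, the summand takes one of four forms on consecutive ranges of $j$. Kolmogorov's maximal inequality then lets us replace the average by its mean, uniformly in $k_m,k_g$. The class $\mathcal F$ is totally bounded in the norm $\sup_x|\phi(x)|/(1+x^2)$. A finite net therefore extends the approximation to all $\phi,\psi$.

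**Step 4 (Sign).** The terms containing $z_3$ or $z_4$ have mean zero. Since $E\phi(z_1)=0$ and $\phi$ is 1-Lipschitz, $Eg_j\le0$. Likewise $Eh_j\le0$. Nondecreasing functions of positively correlated Gaussian variables have nonnegative covariance, so $Eg_jh_j\ge0$.

Finally, $g_j\le-1$ whenever $z_{1j}\le-1$, so $Eg_j^2>0.15$. With probability tending to one, $N\ge p/(30T)$ in every fold and for all learners. Since $p/T\asymp T^{-2\alpha/(1+2\alpha)}$, the theorem follows. $\square$

### Proof of Theorem 4.2

**Step 1 (Series expansion).** Consider a training interval of length $n$, with $k_1=k_2=k$. Put $g_i=\mathbf X^\top\mathbf e_i$ and $\Xi=I-\mathbf X^\top\mathbf X$. By (A.3),

$$
E^\circ\Omega=\sigma_0+E^\circ[g_1^\top(I-\Xi)^{-2}g_2]+O(T^{-1}).
$$

By (A.1), $\|g_i\|$ and $\|\Xi\|$ are $O(\sqrt{k/n})$ in every $L^q$. Expanding $(I-\Xi)^{-2}$ on $\{\varphi>0\}$ gives

$$
E^\circ\Omega=\sigma_0+\sum_{s=0}^{2r-3}(s+1)E[g_1^\top\Xi^sg_2]+O\big((k/T)^r+T^{-1}\big). \tag{A.12}
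$$

**Step 2 (Each term is a polynomial in $k/n$).** The expectation $E[g_1^\top\Xi^sg_2]$ is a sum of $k^{s+1}$ joint moments. Each involves $s+2$ sample means of centered products of two Gaussian variables. Expand these moments in cumulants. Only cumulants of order $b\ge2$ occur.

The joint cumulant of $b$ such products, at dates spanning a distance $l$, is $O(\rho^l)$ by Wick's formula. Each pattern of dates has $(n-l)_+$ translates in the interval. The cumulant of $b$ sample means therefore equals

$$
\kappa_1n^{1-b}-\kappa_2n^{-b}+O(\rho^{n/2}),
$$

where the real numbers $\kappa_1,\kappa_2$ do not depend on $n$. It follows that

$$
E[g_1^\top\Xi^sg_2]=P_s(k/n)+O(k^{s+1}\rho^{n/2}). \tag{A.13}
$$

Here $P_s$ is a polynomial of degree at most $s+2$, with $P_s(0)=0$, whose coefficients do not depend on $n$.

Identity (A.13) holds for every $n\ge k$. At $n=k,2k,\dots,(s+2)k$, both its left side and its error term are bounded. Thus $P_s$ is bounded at $s+3$ fixed points, including zero. Its coefficients are therefore bounded, uniformly in $k$ and in the law.

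**Step 3 (Extrapolation).** The $w_i$ are the Lagrange weights at zero for the nodes $1/n_{(i)}$. They are bounded, they sum to one, and $\sum_iw_in_{(i)}^{-j}=0$ for $1\le j<r$. By (A.12) and (A.13),

$$
\sum_iw_iE^\circ\Omega^{(i)}=\sigma_0+O\big((k/T)^r+T^{-1}\big).
$$

Here $\sigma_0=\theta_0+O(k^{-2\alpha})$ for $\Omega_{dy}$, and $\sigma_0=1+O(k^{-2\alpha})$ for $\Omega_{dd}$.

By Lemma 2.1(i), all windows share the same oracle fluctuation on $B_f$, up to $o_p(T^{-1/2})$. The linearization in Step 1 of the proof of Theorem 2.1 now gives the expansion. For the stated $k$, we have $(k/T)^r=o(T^{-1/2})$, and $k^{-2\alpha}=o(T^{-1/2})$ when $\alpha>r/(4r-2)$. $\square$
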